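# The Exact Minimax Error of Multitask Regression under Sparse Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ linear regression tasks in dimension $d$, with $n$ observations each, whose parameters equal a dense shared vector plus $s$-sparse task-specific terms. Xu and Bastani bounded the $\ell_1$ error for each task by $\tilde O(\sqrt{sd/n}+d/\sqrt{Nn})$. Huang et al. later found the optimal rate up to logarithmic factors. We determine the minimax error itself, in two regimes. Under the hypotheses of Xu and Bastani, as $N$ and $d/s$ grow, it is asymptotic to
$$\frac{\sigma}{\sqrt{n\psi}}\Big(2s\sqrt{2\log(d/s)}+\sqrt{2/\pi}\,\frac d{\sqrt N}\Big),$$
where $\sigma$ is the noise level and $\psi$ bounds the design eigenvalues from below. Three clipping operations attain it. We then take standard Gaussian designs in which every task is data-poor: $Nn$ is any constant multiple of $d$ larger than one, and $n/s\to\infty$ arbitrarily slowly. Here the minimax error is
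$$(1+o(1))\,\sigma\sqrt{2/\pi}\,\frac{d}{\sqrt{Nn-d}}\,\Big(\frac ds\Big)^{(1+o(1))Ns/(Nn-d)}.$$
Stable estimation is thus possible far below $s\log(d/s)$ observations per task, and heterogeneity then multiplies the error of pooled least squares by an explicit factor.

## 1. Introduction

Organizations that operate at many sites often need a separate predictive model for each one. Few sites have enough data to fit a rich model alone, so it matters how much the other sites can contribute. Two situations are typical.

**Example 1 (Large sites).** Each hospital in a network has enough records to fit its own risk model, but the fit is noisy. The network wants to know how much error sharing can remove, and which procedure removes that much.

**Example 2 (Small sites).** Each seller on a platform has a few dozen sales, while the demand model has thousands of features. No seller can fit the model, and even the combined sample is not much larger than the dimension. The platform wants to know how much it loses because the sellers differ.

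*Sparse Heterogeneity.* Xu and Bastani (2021) model such problems by writing the parameter of task $k$ as $\beta^k=\beta^\dagger+\delta^k$, with $\beta^\dagger$ arbitrary and $\|\delta^k\|_0\le s$. They take a trimmed mean of the task-wise ordinary least squares (OLS) estimates and correct it by LASSO. Their main theorem gives the $\ell_1$ error $\tilde O(\sqrt{sd/n}+d/\sqrt{Nn})$. It requires a positive definite design in every task, so it covers the first example only. We answer both questions sharply, for the same parameter class and loss.

### 1.1. Related Literature

**Multitask Learning.** Sparse differences between tasks appear in Bastani (2021) and in the data enrichment model (Asiaee et al. 2018). The closest result to ours is by Huang et al. (2023). Their median-based estimator MOLAR attains $\tilde O(s/\sqrt n+d/\sqrt{Nn})$, and they prove that this is optimal up to logarithms. Their main theorem assumes Gaussian noise and $n\gtrsim d\log d$. Their appendices treat other noise at the cost of an extra term and describe a variant for $n<d$.

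Li and Li (2026) obtain optimal rates for the squared error summed over tasks, using pairwise fusion. For a dense shared vector their theorem needs $n\gtrsim s'\log(ed/s')$, where $s'=\min(d,Ns)$. Baron et al. (2009) count the measurements needed in the noiseless version of the model. To our knowledge, neither the minimax constant nor the minimax error for $n\ll s\log(d/s)$ has been determined.

**Sparse Estimation in One Task.** Sharp constants are known in the sequence model (Donoho and Johnstone 1994) and for Gaussian designs with $n\gg s\log(d/s)$ (Su and Candès 2016). Verzelen (2012) showed that for smaller $n$ the risk grows like $(d/s)^{\Theta(s/n)}$. Reeves et al. (2019) located the threshold below which a binary sparse signal is indistinguishable from Gaussian noise.

Our data-poor lower bound borrows their comparison with a Gaussian model. It also uses the sectioned signals of sparse superposition codes (Joseph and Barron 2012) and a likelihood-ratio argument in the style of Han and Verdú (1993). The new difficulty is that an unknown dense vector couples all the tasks.

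### 1.2. Contributions

1. Under the hypotheses of Xu and Bastani's theorem, we give a closed-form estimator that is asymptotically minimax, including both constants (Theorem 1). Its finite-sample bound holds for every number of tasks and every confidence level.
2. When all tasks are data-poor, we prove matching upper and lower bounds whenever $n/s\to\infty$ (Theorem 2). They give the exact constant if $s\log(d/s)=O(n)$, and the exact exponent otherwise.
3. It follows that the additive rate $s/\sqrt n+d/\sqrt{Nn}$ does not extend to this whole range, even up to logarithmic factors.

## 2. Problem Formulation

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms. For an index set $W$, the vector $x_W$ keeps the entries of $x$ in $W$ and sets the others to zero. For a matrix, $X_W$ consists of the columns in $W$. The projection of $x\in\mathbb R$ onto $[m-\lambda,m+\lambda]$ is $\operatorname{clip}(x;m,\lambda)$.

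*Model.* Task $k\in[N]$ observes $Y^k=X^k\beta^k+\epsilon^k$, with $X^k\in\mathbb R^{n_k\times d}$. For $1\le s\le d$, the parameters range over
$$\Theta=\{(\beta^\dagger+\delta^k)_{k}:\ \beta^\dagger\in\mathbb R^d,\ \|\delta^k\|_0\le s\text{ for all }k\}.$$
No magnitude is bounded. We fix a target task $j$ and call the others sources.

*Performance.* The loss is $\|\widehat\beta^j-\beta^j\|_1$, in the worst case over $\Theta$.

*Regimes of Interest.* The standard regime is the fixed design setting of Xu and Bastani.

**Assumption 1 (Standard regime).** Each $X^{k\top}X^k/n_k$ has unit diagonal and smallest eigenvalue at least $\psi>0$. The noise variables are independent and centered, and those of task $k$ are $\sigma_k$-subgaussian. Put $\nu=\max_k\sigma_k/\sqrt{n_k\psi}$.

Their data-poor regime has one small task among large ones. In ours, every task is small.

**Assumption 2 (Data-poor regime).** All $n_k$ equal $n$. The design entries are $\mathcal N(0,1)$, the noise variables are $\mathcal N(0,\sigma^2)$, and all are independent. Along a sequence of problems,
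$$N\to\infty,\qquad n/s\to\infty,\qquad d/(Nn)\to\gamma\in(0,1).$$

Assumption 2 implies $s\ll n\ll d$. Under it we write
$$\kappa=\frac{2s\log(d/s)}n,\qquad R=\sigma\sqrt{\frac2\pi}\,\frac d{\sqrt{Nn-d}},\qquad \Lambda=\Big(\frac ds\Big)^{Ns/(Nn-d)}.$$
Here $R$ is the asymptotic $\ell_1$ error of pooled OLS when all tasks are identical.

## 3. Multitask Estimators

### 3.1. Algorithm Description

**Algorithm 1 (standard regime).** Set
$$\lambda_0=\sqrt{2\log(ed/s)},\qquad a=\max(4,\sqrt{\lambda_0}),\qquad \lambda=\nu(\lambda_0+a).$$
Let $Z^k$ be the OLS estimate for task $k$. For each coordinate $i$:

- **Step 1.** Let $m_i$ be the projection of $Z^j_i$ onto the interval between the $\lceil N/a\rceil$-th smallest and the $\lceil N/a\rceil$-th largest of $Z^1_i,\dots,Z^N_i$.
- **Step 2.** Let $\mu_i=N^{-1}\sum_k\operatorname{clip}(Z_i^k;m_i,\lambda)$.
- **Step 3.** Output $\widehat\beta^j_i=\operatorname{clip}(\mu_i;Z_i^j,\lambda)$.

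Step 2 is Winsorization as in Huber (1964). Step 3 is the limited translation device of Efron and Morris (1971).

**Algorithm 2 (data-poor regime).** Fix a small $\eta>0$ and a large integer $B$. Set $m=\lceil\eta n\rceil$ and $w=\lceil\sqrt{sn}\rceil$. From each task, hold out two batches $(X'^k,Y'^k)$ and $(X''^k,Y''^k)$ of size $m$. Below, $(X^k,Y^k)$ denotes the remaining training data, and sums run over the sources.

- **Step 1 (Pilot).** Let $(\widetilde\beta^k)_{k\ne j}$ minimize $\sum_k\|Y^k-X^kb^k\|^2$ over the class $\Theta$ for the sources. Fix a source $k_1$. Let $\widetilde\beta^j$ minimize $\|Y^j-X^jb\|^2$ subject to $\|b-\widetilde\beta^{k_1}\|_0\le4s$.
- **Step 2 (Refitting).** With $T_k=\operatorname{supp}(\widetilde\beta^k-\widetilde\beta^j)$, set
$$\check\beta^k=\widetilde\beta^k+m^{-1}\big[X'^{k\top}(Y'^k-X'^k\widetilde\beta^k)\big]_{T_k}.$$
- **Step 3 (Weighting).** Call weights $\omega_k\in\{0,1/B,\dots,1\}$ *admissible* if at most a fraction $\eta$ of them vanish. For each admissible $\omega$ and each $W\subset[d]$ of size $w$, compute
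$$u(W,\omega)=\arg\min_{u:\,u_W=0}\ \sum_k\omega_k\|Y^k-X^k(\check\beta^k+u)\|^2.$$
- **Step 4 (Validation).** Let
$$\zeta=\frac1{(N-1)m}\sum_kX''^{k\top}(Y''^k-X''^k\check\beta^k).$$
Choose $(\widehat W,\widehat\omega)$ to minimize $\|(\zeta-u(W,\omega))_{W^c}\|$. Output $\widetilde\beta^j+u(\widehat W,\widehat\omega)$.

### 3.2. Design Intuition

Suppose a fraction $q_i$ of the tasks disagree with the target in coordinate $i$. Algorithm 1 pays the error of the plain average of the noise, plus about $q_i\lambda$. Step 1 keeps this true for intermediate $q_i$, where a median can follow the wrong tasks. Since $\sum_iq_i\le2s$, the total extra cost is about $2s\lambda$.

In the data-poor regime, the supports of the $\delta^k$ cannot be recovered. The part of $\delta^k$ that the pilot misses acts as extra noise and raises the variance of task $k$ to some $v_k$. The shared vector uses up $d$ of the $Nn$ observations. A volume argument in the other $Nn-d$ dimensions shows that the $v_k$ are jointly no worse than a common variance $\sigma^2\Lambda^2$. Step 2 removes the spurious coefficients of the pilot. Steps 3 and 4 then perform as well as the weights $1/v_k$, and the set $W$ absorbs the few coordinates in which many tasks deviate.

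### 3.3. Comparison with Baselines

The table takes equal sample sizes and $\sigma=\psi=1$.

| Result | Observations per task | $\ell_1$ error | Sharpness |
|---|---|---|---|
| Xu and Bastani, Theorem 1 | $n\ge d$ | $\tilde O\big(\sqrt{sd/n}+d/\sqrt{Nn}\big)$ | gap of up to $\sqrt{d/s}$ |
| Huang et al., main theorem | $n\gtrsim d\log d$ | $\tilde O\big(s/\sqrt n+d/\sqrt{Nn}\big)$ | up to logarithms |
| Theorem 1 | $n\ge d$ | $2s\sqrt{2\log(d/s)/n}+d\sqrt{2/(\pi Nn)}$ | exact constants |
| Theorem 2 (Assumption 2) | $n\gg s$ | $R\,\Lambda^{1+o(1)}$ | exact exponent; exact constant if $\kappa=O(1)$ |

## 4. Theoretical Guarantees

### 4.1. Main Result

**Theorem 1.** *(a) Under Assumption 1, for all $N\ge1$ and all parameters in $\Theta$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat\beta^j-\beta^j\|_1\le\nu\Big[2s\sqrt{2\log(ed/s)}+\sqrt{\tfrac2\pi}\,\frac d{\sqrt N}+C\Big(s\log^{1/4}(ed/s)+\frac dN\Big)\Big],$$
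*where $C$ is universal. For each $t\ge1$, with probability at least $1-e^{-t}$ the error is at most $Ct\nu\big(s\sqrt{\log(ed/s)}+d/\sqrt N\big)$.*

*(b) Let $n_k=n\ge d$, $\sigma_k=\sigma$ and $\psi\in(0,1]$. There are designs satisfying Assumption 1 for which, with Gaussian noise and as $d/s\to\infty$,*
$$\inf_{\widehat\beta^j}\sup_\Theta\mathbb E\|\widehat\beta^j-\beta^j\|_1\ge(1-o(1))\,\nu\Big[2s\sqrt{2\log(d/s)}+\sqrt{\tfrac2\pi}\,\frac d{\sqrt N}\Big].$$

The proofs are in Appendices A.1 and B.1. The bounds agree to a factor $1+o(1)$ whenever $N$ and $d/s$ tend to infinity, at any relative speed. The first term is twice what it would be if $\beta^\dagger$ were known. The reason is that all sources may share the same deviation, and nothing in their data reveals it.

### 4.2. Data-Poor Regime

**Theorem 2.** *Under Assumption 2, fix any $\alpha\in(0,1)$.*

*(a) There is an estimator with*
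$$\sup_\Theta\mathbb P\big(\|\widehat\beta^j-\beta^j\|_1>(1+\alpha)R\Lambda^{1+\alpha}\big)\to0.$$
*It is Algorithm 2 if $\kappa\le\kappa_0$, and Step 1 applied to all the data otherwise. The constants $\kappa_0,\eta,B$ depend only on $\alpha$ and $\gamma$.*

*(b) Conversely,*
$$\inf_{\widehat\beta^j}\sup_\Theta\mathbb P\big(\|\widehat\beta^j-\beta^j\|_1\ge(1-\alpha)R\Lambda^{1-\alpha}\big)\to1.$$

The proofs are in Appendices A.2, A.3 and B.2. The theorem describes three ranges.

- If $n\gg s\log(d/s)$, then $\Lambda\to1$, and heterogeneity costs nothing to first order.
- If $n\asymp s\log(d/s)$, the minimax error is asymptotic to $R\Lambda$. For example, $n=s\log(d/s)$ and $Nn=2d$ give $\Lambda=e^2$.
- If $s\ll n\ll s\log(d/s)$, the error is still within a factor $(d/s)^{o(1)}$ of $R$, but this factor diverges. For $s\approx\sqrt d$ and $n\approx s\sqrt{\log d}$, it exceeds every power of $\log d$.

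The exponent of $\Lambda$ equals $s/(n-d/N)$. Each task thus behaves as though it had spent $d/N$ observations on the shared vector.

**Remark.** The sample size conditions are close to necessary. If $Nn<d$, the pooled design has a null vector. If $n<2s\le d$, the target design has a null vector supported on any prescribed $2s$ coordinates. In either case a Gaussian prior of growing variance on the relevant coordinates shows that the minimax error is infinite.

## 5. Discussion and Conclusions

Sparse heterogeneity adds a term to the pooled error when tasks are large, and multiplies that error when they are small. We have computed both effects.

Several questions remain open. Both estimators use $s$, and Algorithm 1 also uses $\nu$. Algorithm 2 takes exponential time, so Theorem 2 is a statistical benchmark that may not be attainable efficiently. Theorem 2 also assumes isotropic Gaussian designs and $Nn\asymp d$. We have not determined the exact error when $n<d\ll Nn$.

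## Appendix A. Upper Bounds

We use Gaussian concentration for Lipschitz functions and Bernstein's inequality for Gaussian quadratic forms without comment. Other tools are collected in Appendix C.

### A.1. Standard Regime

**Proof of Theorem 1(a).** Rescale so that $\nu=1$. The errors $\xi^k=Z^k-\beta^k$ are independent, and Assumption 1 gives $\mathbb Ee^{\langle x,\xi^k\rangle}\le e^{\|x\|^2/2}$ for all $x$. Put $\bar\xi=N^{-1}\sum_k\xi^k$.

*One coordinate.* Fix $i$, drop it from the notation, and translate so that $\beta^j=0$. Let $\mathcal J=\{k:\beta^k\ne0\}$ and $q=|\mathcal J|/N$. Tasks outside $\mathcal J$ have $Z^k=\xi^k$. Let $D$ be the $\lceil N/(2a)\rceil$-th largest of the $|\xi^k|$, and define
$$x^k=(|\xi^k|-\lambda_0)_+,\qquad y=(D-a)_++|\xi^j|\,\mathbf 1\{q>1/(2a)\}.$$

We claim that $|m|\le a+y$ if $q\le1-2/a$. By symmetry, suppose $m>0$.

- Let $q\le1/(2a)$. At least $N/a$ of the $Z^k$ are $\ge m$, and at least $N/(2a)$ of these have $k\notin\mathcal J$. Hence $m\le D$.
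- Let $1/(2a)<q\le1-2/a$. If $m>|\xi^j|$, then $m$ is the left endpoint in Step 1. At least $N-N/a$ of the $Z^k$ are then $\ge m$, and at least $N/a$ of these have $k\notin\mathcal J$. Hence $m\le\max(|\xi^j|,D)$.

This proves the claim. Consequently, for $q\le1-2/a$,
$$|\operatorname{clip}(Z^k;m,\lambda)-\xi^k|\le\begin{cases}x^k+y,&k\notin\mathcal J,\\ \lambda_0+2a+y+|\xi^k|,&k\in\mathcal J.\end{cases}$$
Step 3 gives $|\widehat\beta^j|\le|\mu|+x^j$, because projection is 1-Lipschitz. It also gives $|\widehat\beta^j|\le\lambda+|\xi^j|$, which we use when $q>1-2/a$. In all cases, restoring the index,
$$|\widehat\beta^j_i-\beta^j_i|\le|\bar\xi_i|+q_i\frac{\lambda_0+2a}{1-2/a}+y_i+x_i^j+\frac1N\sum_kx_i^k+\frac1N\sum_{k\in\mathcal J_i}|\xi_i^k|.\tag{1}$$

*Summing over coordinates.* Since $\sum_iq_i\le2s$, the second term of (1) sums to at most $2s\lambda_0+Cs\sqrt{\lambda_0}$. We bound the later terms in the subexponential norm $\|\cdot\|_{\psi_1}$.

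At most $4as$ coordinates have $q_i>1/(2a)$. So the terms containing $|\xi_i^j|$ and $|\xi_i^k|$ contribute at most $Cas$ in total. Summing over subsets and signs,
$$\mathbb E\exp\Big(\lambda_0\sum_ix_i^k\Big)\le\sum_{S\subset[d]}2^{|S|}e^{-\lambda_0^2|S|/2}=\Big(1+\frac{2s}{ed}\Big)^d\le e^s,$$
so $\|\sum_ix_i^k\|_{\psi_1}\le Cs$. For $z\ge a\ge4$ we have $\log(4ea)\le z^2/4$, and independence across tasks gives
$$\mathbb P(D_i>z)\le\big(4ea\,e^{-z^2/2}\big)^{\lceil N/(2a)\rceil}\le e^{-zN/8}.$$
Hence $\|(D_i-a)_+\|_{\psi_1}\le C/N$. Altogether,
$$\|\widehat\beta^j-\beta^j\|_1\le\|\bar\xi\|_1+2s\lambda_0+\Xi,\qquad\|\Xi\|_{\psi_1}\le C(s\sqrt{\lambda_0}+d/N).$$
The tail bound follows, since $\|\bar\xi\|_1$ has $\psi_1$-norm at most $Cd/\sqrt N$.

For the mean, let $b^2=\sum_k\operatorname{Var}\xi_i^k\le N$. If $b^2\le2N/\pi$, use Cauchy–Schwarz. Otherwise use Lemma 3(iii). In both cases $\mathbb E|\bar\xi_i|\le\sqrt{2/(\pi N)}+C/N$. ∎

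### A.2. The Pilot Estimator

From now on $\sigma=1$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $\Theta$. For random quantities, $o(\cdot)$ is meant in probability, with the same uniformity.

In A.2 and A.3 we label the target $0$ and the sources $1,\dots,N$, and take $k_1=1$. Changing $N$ by one changes $R$ and $\log\Lambda$ by factors $1+o(1)$. Let $M=Nn$, and let $X\in\mathbb R^{M\times d}$, $Y$ and $\epsilon$ stack the sources. For a tuple $f=(f^k)_{k\in[N]}$ put
$$|f|^2=\frac1N\sum_k\|f^k\|^2,\qquad\mathbb Xf=(X^kf^k)_k\in\mathbb R^M.$$

Let $\Gamma=e^{C(1+\kappa)}$ with $C$ large. There are at most $e^{C'(1+\kappa)n}$ ways to choose a task and $8s$ columns, with $C'$ universal. So by Lemma 3(i)–(ii), w.h.p.
$$\|X\|\le3\sqrt M,\qquad\Gamma^{-1}\|x\|\le\frac{\|X^kx\|}{\sqrt n}\le\Gamma\|x\|\quad(0\le k\le N,\ \|x\|_0\le8s).\tag{2}$$

**Proposition 1.** *Apply Step 1 with $n$ observations per task, and let $e^k=\beta^k-\widetilde\beta^k$. W.h.p., $\|e^0\|_1\le C_\gamma\sqrt d\,\Lambda^{1+o(1)}$. If $\kappa$ is bounded, then also $\|e^0\|+|e|\le C$ w.h.p., where $C$ depends only on $\gamma$ and the bound on $\kappa$.*

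**Proof.** Optimality gives $\|\mathbb Xe\|\le2\|\epsilon\|\le3\sqrt M$ w.h.p. Let the source $k_0$ minimize $\|e^k\|$, and put $\rho=\|e^{k_0}\|$.

Fix $\mu\in(0,1]$ and suppose $\rho\ge3/\mu$. Set $u=e^{k_0}/\rho$ and $f^k=e^k/\rho-u$. Then
$$\|u\|=1,\qquad\|u+f^k\|\ge1\ \text{ for all }k,\qquad\|Xu+\mathbb Xf\|\le\mu\sqrt M.$$
The supports of the $f^k$ lie in one of $N\binom ds^N$ deterministic tuples of sets of size at most $4s$. By (2), $|f|\le4\Gamma$.

For each tuple of supports, consider the pairs $(u,f)$ with $\|u\|=1$, $|f|\le4\Gamma$ and all $\|u+f^k\|\ge1$. Take a net inside this set, of accuracy $\mu$ in $u$ and $\mu/\Gamma$ in $f$. It needs at most $(C/\mu)^d(C\Gamma^2/\mu)^{4sN}$ points. By (2), some net point has $\|Xu+\mathbb Xf\|\le5\mu\sqrt M$.

At a fixed net point, this vector has independent Gaussian entries of variance at least one. The last event therefore has probability at most $(C\mu)^M$. The union bound is
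$$C^M\mu^{M-d-4sN}\,\Gamma^{8sN}N(ed/s)^{sN}.$$
Since $s/n\to0$, this tends to zero for a choice of $\mu$ with $\log(1/\mu)\le C_\gamma+(1+o(1))\log\Lambda$. Thus $\rho\le C_\gamma\Lambda^{1+o(1)}$ w.h.p. Applying (2) to the vectors $e^k-e^{k_0}$ gives $|e|\le\rho+3\Gamma(1+\rho)$.

For the target, let $b=\beta^0-e^{k_0}$. It is feasible, because
$$b-\widetilde\beta^1=(\widetilde\beta^{k_0}-\widetilde\beta^1)+(\beta^0-\beta^{k_0})$$
is $4s$-sparse. It is independent of the target data, so $\|Y^0-X^0b\|\le2\sqrt n(1+\rho)$ w.h.p. The vector $\widetilde\beta^0-b$ is $8s$-sparse, and optimality and (2) give $\|\widetilde\beta^0-b\|\le4\Gamma(1+\rho)$. Hence
$$\|e^0\|\le\rho+4\Gamma(1+\rho),\qquad\|e^0\|_1\le\sqrt d\,\rho+4\sqrt{8s}\,\Gamma(1+\rho).$$
Finally, $\Gamma=e^C(d/s)^{2Cs/n}=o(\sqrt{d/s})$. ∎

### A.3. Data-Poor Regime

Since $R\asymp\sqrt d$, Proposition 1 proves Theorem 2(a) when $\kappa$ exceeds a large $\kappa_0(\alpha,\gamma)$. So assume $\kappa\le\kappa_0$, and fix $\eta<(1-\gamma)/3$.

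In this subsection $n$ is the *training* size, and $M,\gamma,\kappa$ are computed from it. Then $\gamma<1-\eta$, $\Gamma=O(1)$, $m\asymp n$ and $w\asymp\sqrt{sn}$. Put
$$r^*=\frac\gamma{1-\gamma}\,e^{\kappa/(1-\gamma)}.$$

**Proposition 2.** *For each $\alpha\in(0,1)$ and all large enough $B$, Algorithm 2 has w.h.p.*
$$\|\widehat\beta^0-\beta^0\|_1\le(\sqrt{2/\pi}+\alpha)\sqrt{d\,(r^*+4\alpha)}+o(\sqrt d).$$

For the original sample size, $R\Lambda\sim\sqrt{2dr^*/\pi}$. Holding out data multiplies $\gamma$ and $\kappa$ by $(1-2\eta)^{-1}+o(1)$. Taking $\eta$ and the $\alpha$ of Proposition 2 small therefore completes Theorem 2(a). We prove the proposition after some preparation.

**Decomposing the errors.** Let $h=e^0$ and $S_k=\operatorname{supp}(\beta^k-\beta^0)$. Then $|S_k|\le2s$, and $e^k-h$ is supported on $S_k\cup T_k$.

Each $T_k$ lies in the union of a task-specific set of size $s$ and one common set of size $5s$. So $|T_k|\le6s$, and the number of possible tuples $(T_k)$ is at most
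$$\binom d{5s}\binom ds^N2^{6sN}\le e^{M\kappa/2+o(M)}.\tag{3}$$

Let $W_0$ consist of the $w$ coordinates that lie in the most sets $S_k\cup T_k$. Every other coordinate lies in at most $pN$ of them, where $p=8s/w\to0$. Define
$$g^k=(e^k-h_{W_0^c})_{T_k^c},\qquad f^k=(e^k-h_{W_0^c})_{T_k}.$$
Then $g^k$ is supported on $(W_0\cup S_k)\setminus T_k$. By Proposition 1, w.h.p. $\|h\|+|g|+|f|\le C$, with $C$ independent of $B$.

Let $\check e^k=\beta^k-\check\beta^k$. Off $T_k$ it equals $e^k$. Given the training data, each of its entries in $T_k$ has mean zero and variance at most $(1+2\|e^k\|^2)/m$. Also $N^{-1}\sum_k\|h_{T_k\setminus W_0}\|^2\le p\|h\|^2$. Therefore
$$\check e^k=h_{W_0^c}+g^k+\Delta^k,\qquad\operatorname{supp}\Delta^k\subset T_k,\qquad|\Delta|=o(1).$$
By Cauchy–Schwarz, $\|N^{-1}\sum_kg^k_{W_0^c}\|^2\le p|g|^2$. With $\bar e=N^{-1}\sum_k\check e^k$ we obtain
$$\|(\bar e-h)_{W_0^c}\|=o(1).\tag{4}$$

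**Discretization.** Call $W\subset[d]$ *regular* if $w\le|W|\le2w$ and every coordinate outside $W$ lies in at most $pN$ of the sets $S_k$. This notion is deterministic, and every $W\supset W_0$ of size at most $2w$ is regular.

A *configuration* is a pair $(W,g)$ such that $W$ is regular, $\operatorname{supp}g^k\subset W\cup S_k$, $|g|\le K$, and all entries of $g$ are multiples of $s/(n\sqrt w)$. Here $K$ is a large constant, which may depend on $B$. Counting lattice points in a ball shows that the number of configurations is at most
$$(ed/w)^{2w}(CKn/s)^{4wN}=e^{o(M)}.$$

Consider a tuple whose blocks are $4w$-sparse. Rounding its entries toward zero onto this lattice enlarges neither supports nor norms, and moves each block by at most $2s/n$. Split each block into $8s$-sparse pieces and apply (2). This shows that the image under $\mathbb X$ moves by at most $C\sqrt{w/s}\,(s/n)\sqrt M=o(\sqrt M)$.

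We now replace $g$ and $f$ by their rounded versions, so that $(W_0,g)$ is a configuration. With $z(g)=\mathbb Xg+\epsilon$,
$$Y-\mathbb X\widetilde\beta=Xh_{W_0^c}+z(g)+\mathbb Xf+o(\sqrt M),\tag{5}$$
$$Y-\mathbb X\check\beta=Xh_{W_0^c}+z(g)+o(\sqrt M).\tag{6}$$

**Decoupling.** Obtain $G$ from $X$ by independently resampling, in each task $k$, the columns in $S_k$. Then $G$ is standard Gaussian and also satisfies (2) w.h.p. If $W$ is regular and $x_W=0$, then
$$\|(X-G)x\|^2\le4\Gamma^2n\sum_k\|x_{S_k}\|^2\le4\Gamma^2pM\|x\|^2=o(M)\|x\|^2.\tag{7}$$

For a fixed configuration, let $v_k=1+\|g^k\|^2$. Let $V$ be diagonal with entry $v_k$ on the rows of task $k$. Then $z(g)\sim\mathcal N(0,V)$, and $z(g)$ is independent of $G_{W^c}$ because they involve disjoint entries. Define $r(W,g)>0$ by
$$\frac1N\sum_k\frac r{r+v_k}=\frac{d-|W|}M.$$

**Lemma 1 (What the pilot misses).** *W.h.p., $r(W_0,g)\le r^*+\alpha$.*

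**Proof.** Let $D=M-d+w$ and fix a small $\tau>0$. For $|W|=w$, let the columns of $P\in\mathbb R^{M\times D}$ be an orthonormal basis of the orthogonal complement of the range of $G_{W^c}$.

The pilot's residual sum of squares is at most $\min_x\|\epsilon-Xx\|^2\sim\chi^2_{M-d}$. By (5) and (7), w.h.p. the realized triple $(W_0,g,f)$ satisfies
$$\|P^\top(z(g)+\mathbb Xf)\|^2\le(1+\tau)D.\tag{8}$$

Put $H=P^\top VP$. Call a configuration with $|W|=w$ *typical* if, with $r=r(W,g)$,
$$\det H\ge e^{-\tau M}\Big(\frac{r(1-\gamma)}\gamma\Big)^D,\qquad z(g)^\top PH^{-1}P^\top z(g)\ge(1-\tau)D.$$
By Lemma 4 and the $\chi^2_D$ tail, a fixed configuration is atypical with probability at most $e^{-cM}$. So w.h.p. all of them are typical.

Now fix a triple $(W,g,f)$ in which $f^k$ and $g^k$ have disjoint supports for every $k$. Given $G_{W^c}$ and $\mathbb Xf$, the vector $P^\top z(g)$ is $\mathcal N(0,H)$. On the typical event its density is at most
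$$(2\pi)^{-D/2}(\det H)^{-1/2}e^{-(1-\tau)D/2}.$$
The ball in (8) has volume at most $(2\pi e(1+\tau))^{D/2}$. Hence
$$\mathbb P\big(\text{typical and (8)}\big)\le e^{2\tau M}\Big(\frac{r(1-\gamma)}\gamma\Big)^{-D/2}.$$
If $r>r^*+\alpha$, this is at most
$$e^{2\tau M-M\kappa/2+o(M)}(1+\alpha/r^*)^{-D/2}.$$
By (3) and the lattice count, there are at most $e^{M\kappa/2+o(M)}$ possible triples. For small $\tau$ the union bound tends to zero. ∎

For admissible $\omega$, let $\Omega$ be diagonal with entry $\omega_k$ on the rows of task $k$. At least $(1-\eta)M$ rows have weight at least $1/B$, and there are at most $(B+1)^N=e^{o(M)}$ choices of $\omega$. By Lemma 3(i), w.h.p.
$$X^\top\Omega X\succeq cMI\quad\text{and}\quad G^\top\Omega G\succeq cMI\qquad\text{for all admissible }\omega.\tag{9}$$
Define
$$\xi(W,g,\omega)=(G_{W^c}^\top\Omega G_{W^c})^{-1}G_{W^c}^\top\Omega\,z(g),\qquad\rho=r^*+2\alpha.$$

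**Lemma 2 (Weighted least squares).** *W.h.p., the following hold for all configurations and all admissible $\omega$.*

*(i) $\|\xi\|_1\le(\sqrt{2/\pi}+\alpha)\sqrt d\,\|\xi\|$.*

*(ii) If $\omega_kv_k\le1$ for all $k$ and $N^{-1}\sum_k\frac{\rho\omega_k}{1+\rho\omega_k}\ge\frac{d-|W|}M$, then $\|\xi\|^2\le\rho+2\alpha$.*

**Proof.** It suffices to bound the failure probability for a fixed $(W,g,\omega)$ by $e^{-cM}$.

(i) The matrix $G_{W^c}$ is invariant in law under right rotations and is independent of $z(g)$. So $\xi/\|\xi\|$ has the law of a normalized standard Gaussian vector, and Gaussian concentration applies.

(ii) We use the leave-one-out identity familiar from the Marchenko–Pastur (1967) equation. Let $A=G_{W^c}^\top\Omega G_{W^c}$, and let $x_l$ be the rows of $G_{W^c}$. Put $A_l=A-\Omega_{ll}x_lx_l^\top$ and $q_l=x_l^\top A_l^{-1}x_l$. The Sherman–Morrison formula gives
$$d-|W|=\sum_l\Omega_{ll}\,x_l^\top A^{-1}x_l=\sum_l\frac{\Omega_{ll}q_l}{1+\Omega_{ll}q_l}.$$
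By the hypothesis, some $q_l$ is at most $\rho$.

Each $A_l$ is independent of $x_l$. Outside probability $e^{-cM}$, all $l$ therefore satisfy $A_l\succeq cMI$ and
$$q_l\ge\operatorname{tr}A_l^{-1}-\alpha\ge\operatorname{tr}A^{-1}-\alpha.$$
Hence $\operatorname{tr}A^{-1}\le\rho+\alpha$. Given $G_{W^c}$, the vector $\xi$ is centered Gaussian. Since $\Omega V\Omega\preceq\Omega$, its covariance is at most $A^{-1}\preceq(cM)^{-1}I$. Bernstein's inequality finishes the proof. ∎

**Proof of Proposition 2.** By (7) and (9), the weighted least squares maps for $X_{W^c}$ and $G_{W^c}$ have norm $O(M^{-1/2})$. For regular $W$ they differ by $o(M^{-1/2})$, uniformly. By (2),
$$\|Y-\mathbb X\check\beta\|\le\|\epsilon\|+\|\mathbb X(\check e-e)\|=O(\sqrt M).$$
So all candidates $u(W,\omega)$ have norm $O(1)$, with a bound that does not involve $K$.

*A good candidate exists.* For the realized $g$, take $\omega_k^*=\lfloor B/v_k\rfloor/B$. The average of the $v_k$ is at most a constant independent of $B$, so $\omega^*$ is admissible for large $B$.

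Let $\varphi(x)=N^{-1}\sum_kx/(x+v_k)$. Lemma 1 gives $\varphi(r^*+\alpha)\ge(d-w)/M$. At least half of the $v_k$ lie in a fixed bounded interval. Hence $\varphi(\rho)\ge\varphi(r^*+\alpha)+c\alpha$, with $c$ independent of $B$. Replacing each $1/v_k$ by $\omega_k^*$ lowers $\varphi(\rho)$ by at most $\rho/B$. Thus Lemma 2(ii) applies for large $B$. By (6), $u^*=u(W_0,\omega^*)$ satisfies
$$\|(u^*-h)_{W_0^c}\|^2\le r^*+4\alpha+o(1).\tag{10}$$

*Validation does as well.* Condition on all data except the last batch. Take a row $x$ of that batch in task $k$, with residual $y=x^\top\check e^k+\text{noise}$. Then
$$x=\frac{y\,\check e^k}{1+\|\check e^k\|^2}+x^\perp,$$
where $x^\perp$ is centered Gaussian, independent of $y$, with covariance at most $I$. Summing $yx$ over all rows,
$$\zeta=\frac1N\sum_k\frac{\chi_k}m\,\check e^k+\vartheta,\qquad\chi_k\sim\chi^2_m.$$
The first term is $\bar e+o(1)$. Given the residuals, $\vartheta$ is centered Gaussian with covariance at most $(Nm)^{-2}(\sum y^2)I$, which is at most $(C/M)I$ w.h.p. In particular $\|\vartheta\|=O(1)$.

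There are $e^{o(M)}$ candidates. Uniformly over them, $\|\vartheta_W\|=o(1)$ and $\langle\vartheta,(\bar e-u)_{W^c}\rangle=o(1)$. Therefore
$$\|(\zeta-u)_{W^c}\|^2=\|(\bar e-u)_{W^c}\|^2+\|\vartheta\|^2+o(1).$$
Let $\widehat u$ be the selected candidate, and now put $W=W_0\cup\widehat W$. By (4) and (10),
$$\|(\widehat u-h)_{W^c}\|\le\|(\widehat u-\bar e)_{\widehat W^c}\|+o(1)\le\|(u^*-\bar e)_{W_0^c}\|+o(1)\le\sqrt{r^*+4\alpha}+o(1).\tag{11}$$

*From $\ell_2$ to $\ell_1$.* The set $W$ is regular. With $\widehat u_W$ held fixed, $\widehat u_{W^c}$ is the weighted least squares fit of $Y-\mathbb X\check\beta-X\widehat u_W$ on $X_{W^c}$. By (6), this response equals $Xh_{W^c}+z(g')+o(\sqrt M)$, where $g'^k$ is the rounding of $g^k+h_{W\setminus W_0}-\widehat u_W$.

For large $K$ the pair $(W,g')$ is a configuration. Thus $(\widehat u-h)_{W^c}$ is within $o(1)$ of $\xi(W,g',\widehat\omega)$ in Euclidean norm. Lemma 2(i) and (11) give the stated bound on $W^c$. On $W$, the $\ell_1$ error is at most $\sqrt{2w}\,\|\widehat u-h\|=o(\sqrt d)$. Since $\widehat\beta^0-\beta^0=\widehat u-h$, the proof is complete. ∎

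## Appendix B. Lower Bounds

### B.1. Standard Regime

**Proof of Theorem 1(b).** Give every task the Gram matrix
$$X^{k\top}X^k/n=\Sigma=\psi I+(1-\psi)\mathbf 1\mathbf 1^\top.$$
Reserve $2s$ disjoint sections of $\ell=\lfloor(d/s)/\log(d/s)\rfloor$ coordinates each. Let $A$ be the set of remaining coordinates, so that $|A|\sim d$. Fix $\alpha\in(0,1)$ and put $z=(1-\alpha)\sqrt{2\log\ell}$.

Draw $\theta$ from $\mathcal N(0,tI)$ on $A$, and set it to zero elsewhere. Independently, let $\Delta$ have one entry $z\nu$ at a uniform position in each section. Set $\beta^j=\theta+\Delta$, and $\beta^k=\theta$ for $k\ne j$. This lies in $\Theta$: take $\beta^\dagger$ to be $\theta$ plus the first $s$ spikes. We bound the Bayes risks on $A$ and on $A^c$ separately.

On $A$, reveal $\Delta$. The posterior of $\theta$ is Gaussian, and its covariance tends to $\sigma^2(Nn\Sigma_{AA})^{-1}$ as $t\to\infty$. The diagonal entries of this limit are at least $(1-1/|A|)\nu^2/N$. So for large $t$ the Bayes risk on $A$ is at least $(1-o(1))\sqrt{2/\pi}\,\nu d/\sqrt N$.

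On $A^c$, reveal $\theta$. The sufficient statistic $X^{j\top}(Y^j-X^j\theta)/(n\psi)$ can be represented as $\Delta+\nu g+c\mathbf 1$, with $g$ standard Gaussian and $c$ a random scalar. Both $\mathbf 1^\top\Delta$ and $\Delta^\top\Sigma\Delta$ are constant under the prior. So the posterior factorizes over the sections, and position $i$ has weight proportional to $\exp\{z(\Delta_i/\nu+g_i)\}$.

The true position $i^*$ of a section thus has posterior probability at most
$$\exp\Big\{z\Big(z+g_{i^*}-\max_{i\ne i^*}g_i\Big)\Big\},$$
with the maximum taken over the section. This tends to zero in probability, since the maximum is $(1+o(1))\sqrt{2\log\ell}$. The Bayes rule is the coordinatewise posterior median, which then vanishes at $i^*$. Its risk on $A^c$ is at least $(1-o(1))\,2sz\nu$.

Add the two bounds, use $\log\ell\sim\log(d/s)$, and let $\alpha\to0$. ∎

### B.2. Data-Poor Regime

**Proof of Theorem 2(b).** Here $X$, $Y$ and $\mathbb X$ refer to all $N$ tasks, $M=Nn$ and $\sigma=1$.

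*The prior.* Fix an integer $L\ge2$. Take disjoint blocks $J_0,\dots,J_L$ of $b=\lfloor d/(L+1)\rfloor$ coordinates each, and let $F=J_1\cup\dots\cup J_L$. Inside $J_0$ take $s$ disjoint sections of length $\ell=\lfloor b/s\rfloor$. Put
$$D=M-(L-1)b,\qquad v=\ell^{2Ns/D}.$$
Draw $\beta^\dagger$ from $\mathcal N(0,vI)$ on $F$, and set it to zero elsewhere. Independently for each task, let $\delta^k$ have one entry $\sqrt{(v-1)/s}$ at a uniform position in each section.

Call the resulting law $\mathbb P$. Let $\mathbb Q$ be the law in which $\mathbb X\delta+\epsilon$ is replaced by an independent $\mathcal N(0,vI_M)$ vector.

Fix $J\in\{J_1,\dots,J_L\}$. Let $A=F\setminus J$ and $Z=Y-X\beta^\dagger_J$. Under both laws, $Z$ is independent of $\beta_J^\dagger$ given $X$. So the likelihood ratio of $(X,\beta_J^\dagger,Y)$ is the ratio of conditional densities $\mathcal L=p(Z\mid X)/q(Z\mid X)$.

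*Step 1: $\mathbb P(\mathcal L>e^{\tau M})\to0$ for every $\tau>0$.* Let $U=(U_k)$ specify a set of sections for each task, and put $|U|=\sum_k|U_k|$. There are $2^{Ns}=e^{o(M)}$ choices of $U$. Let $\delta_U$ keep the spikes of $\delta$ in these sections. Let $V_U$ be diagonal with entry $1+(v-1)(1-|U_k|/s)$ on the rows of task $k$. Put
$$H_U=V_U+vX_AX_A^\top,$$
and write $\phi(\cdot;H)$ for the $\mathcal N(0,H)$ density. Then
$$q(Z\mid X)=\phi(Z;H_\emptyset),\qquad p(Z\mid X)=\mathbb E_{\delta'}\,\phi(Z-\mathbb X\delta';\,I+vX_AX_A^\top),$$
where $\delta'$ is an independent copy of $\delta$.

Let $\mathcal F$ be generated by $\delta$, $X_A$, $\beta_A^\dagger$, $\epsilon$, and the columns of each $X^k$ in $\operatorname{supp}\delta^k$. Then $Z$ is $\mathcal F$-measurable. The copy $\delta'$ agrees with $\delta$ exactly on $U$ with probability at most $\ell^{-|U|}$. Its other spikes use columns independent of $\mathcal F$, and contribute a $\mathcal N(0,V_U-I)$ vector. Therefore
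$$\mathbb E[p(Z\mid X)\mid\mathcal F]\le\sum_U\ell^{-|U|}\phi(Z-\mathbb X\delta_U;H_U).$$

Given $X_A$ and $\delta$, the vector $Z-\mathbb X\delta_U$ is $\mathcal N(0,H_U)$. So the quadratic forms in these densities are $\chi_M^2$ variables, and they are $M+o(M)$ uniformly in $U$. This includes $U=\emptyset$, which gives $q$. By Markov's inequality, w.h.p.
$$\mathcal L\le e^{o(M)}\max_U\ \ell^{-|U|}\big(\det H_\emptyset/\det H_U\big)^{1/2}.\tag{12}$$

Let $P\in\mathbb R^{M\times D}$ be an orthonormal basis of the orthogonal complement of the range of $X_A$. W.h.p. $X_A^\top X_A\succeq cMI$, and then
$$\det H_\emptyset=v^M\det(I+X_A^\top X_A)\le Cv^M\det(X_A^\top X_A).$$
By the matrix determinant lemma and Jacobi's identity for complementary minors,
$$\det H_U\ge v^{|A|}\det V_U\,\det(X_A^\top V_U^{-1}X_A)=v^{|A|}\det(X_A^\top X_A)\det(P^\top V_UP).$$
Since $1+(v-1)x\ge v^x$ on $[0,1]$, Lemma 4 gives, uniformly in $U$,
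$$\det(P^\top V_UP)\ge e^{-o(M)}v^{D(1-|U|/(Ns))}=e^{-o(M)}v^D\ell^{-2|U|}.$$
As $|A|+D=M$, we get $\det H_\emptyset/\det H_U\le e^{o(M)}\ell^{2|U|}$. With (12), this proves Step 1.

*Step 2: estimation under $\mathbb Q$.* Given $(X,Y)$, the coordinates of $\beta^\dagger$ in $F$ are Gaussian with covariance $v(I+X_F^\top X_F)^{-1}$. Each diagonal entry of $(X_F^\top X_F)^{-1}$ is the reciprocal of a $\chi^2_{M-Lb+1}$ variable. Together with Lemma 3(i), this gives an event $\mathcal G$, depending only on $X$ and holding w.h.p., with the following property. On $\mathcal G$, the posterior covariance has norm at most $Cv/M$ and diagonal entries at least $(1-o(1))v/(M-Lb)$.

For any estimator, let
$$E_J=\Big\{\|(\widehat\beta^j-\beta^\dagger)_J\|_1\le(1-1/L)\,b\sqrt{\tfrac{2v}{\pi(M-Lb)}}\Big\}.$$
By Anderson's inequality, the posterior probability of $E_J$ is largest at the posterior mean. There the $\ell_1$ error is a $C\sqrt{bv/M}$-Lipschitz function of a standard Gaussian vector. Its mean is at least $(1-o(1))\,b\sqrt{2v/(\pi(M-Lb))}$. Hence $\mathbb Q(E_J\cap\mathcal G)\le e^{-cM}$, with $c>0$ depending only on $L$ and $\gamma$.

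*Step 3: change of measure.* Uniformly over estimators,
$$\mathbb P(E_J)\le\mathbb P(\mathcal G^c)+\mathbb P(\mathcal L>e^{cM/2})+e^{cM/2}\,\mathbb Q(E_J\cap\mathcal G)\to0.$$
Since $\beta^j=\beta^\dagger$ on $F$, summing over the $L$ blocks shows that, with $\mathbb P$-probability tending to one,
$$\|\widehat\beta^j-\beta^j\|_1\ge\sqrt{\frac2\pi}\,\frac{(L-1)b}{\sqrt{M-Lb}}\;\ell^{\,Ns/(M-(L-1)b)}.$$
We have $\log\ell\sim\log(d/s)$. For large $L$, the right side is therefore eventually at least $(1-\alpha)R\Lambda^{1-\alpha}$. The prior is supported on $\Theta$, so the claim follows. ∎

## Appendix C. Useful Lemmas

**Lemma 3 (Known results).** *Let $G$ be an $n\times p$ standard Gaussian matrix with $p\le n$.*

*(i) (Davidson and Szarek 2001.) With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt p+t$ of $\sqrt n$.*

*(ii) (Halko et al. 2011, Proposition A.3.) If $2\le p\le n/2$, the smallest singular value is at most $t\sqrt n$ with probability at most $(2et)^{n-p+1}$.*

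*(iii) ($L^1$ Berry–Esseen bound; Chen et al. 2011, Chapter 4.) Independent centered variables $\xi_k$ with total variance $b^2>0$ satisfy $\mathbb E|\sum_k\xi_k|\le\sqrt{2/\pi}\,b+Cb^{-2}\sum_k\mathbb E|\xi_k|^3$.*

*(iv) (Darroch 1964.) If a sum of independent Bernoulli variables has an integer mean, that mean is a mode.*

**Lemma 4 (Determinant on a random subspace).** *Let $1\le D<M$, and let $P\in\mathbb R^{M\times D}$ be an orthonormal basis of a uniformly random subspace. Let $V=\operatorname{diag}(v_1,\dots,v_M)$ be fixed and positive, and let $r$ solve $\sum_lr/(r+v_l)=M-D$. For every $\tau>0$ there are $c,M_0>0$, depending only on $\tau$, such that for $M\ge M_0$, with probability at least $1-e^{-cM}$,*
$$\det(P^\top VP)\ge e^{-\tau M}\max\Big\{(\det V)^{D/M},\ \Big(\frac{rD}{M-D}\Big)^D\Big\}.$$

**Proof.** Realize the subspace as the range of an $M\times D$ standard Gaussian matrix $G$. Then
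$$\det(P^\top VP)=\frac{\det(G^\top VG)}{\det(G^\top G)}.$$
For $I\subset[M]$ of size $D$, let $v^I=\prod_{l\in I}v_l$. Let $Q_I$ be the squared minor of $G$ on the rows $I$, divided by $D!$. Each $Q_I$ is distributed as a product of independent variables $\chi_k^2/k$, for $k=1,\dots,D$. By Cauchy–Binet,
$$\det(P^\top VP)=\frac{\sum_Iv^IQ_I}{\sum_IQ_I}.$$

The denominator has mean $\binom MD$. For the numerator, let $E=\sum_Iv^I$. Convexity gives
$$\mathbb E\Big(E^{-1}\sum_Iv^IQ_I\Big)^{-1/4}\le\prod_{k\le D}\mathbb E(\chi_k^2/k)^{-1/4}=e^{o(M)},$$
since the factors are finite and tend to one. Two applications of Markov's inequality show that, outside probability $e^{-cM}$,
$$\det(P^\top VP)\ge e^{-\tau M/2}\,E\Big/\binom MD.$$

The inequality of arithmetic and geometric means gives $E/\binom MD\ge(\det V)^{D/M}$, which is the first bound.

For the second, let $\theta=(M-D)/M$. Let $S$ be a sum of independent Bernoulli variables with means $r/(r+v_l)$. Then
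$$r^{M-D}E=\mathbb P(S=M-D)\prod_l(r+v_l)\ge\frac{(r/\theta)^M}{M+1}.$$
Here we used Lemma 3(iv), and the inequality of means for the numbers $r/(r+v_l)$, whose average is $\theta$. Since $\binom MD\le\theta^{-(M-D)}(1-\theta)^{-D}$,
$$E\Big/\binom MD\ge\frac1{M+1}\Big(\frac{r(1-\theta)}\theta\Big)^D.\qquad∎$$
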